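# Helmholtzian eigenmaps, edge by edge: Uniform consistency of eigenflows & Hodge decompositions from point cloud data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Helmholtzian of Chen, Wu, Meilă and Kevrekidis is a weighted 1-Laplacian on the Vietoris–Rips complex of $n$ points sampled from a $d$-dimensional manifold. Their pointwise guarantee concerns the expectation of this operator at one edge. We prove that its eigenvectors, resolvent and Hodge decomposition converge on *all edges simultaneously*, with high probability and for any smooth positive sampling density. At radius $r$ the error is $O\big(r^2\log(1/r)+\sqrt{\log n/(nr^d)}\big)$ whenever $nr^d\ge C\log n$. The same holds for forms of every degree, with $r$ in place of the first term. A lower bound shows that the second term is attained. The proofs replace the maximum principle, which higher order Laplacians lack, by a regularity theory for cochains on random complexes.

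## 1 Motivation

This paper studies the entrywise accuracy of higher order Laplacians built from point clouds, with emphasis on the Helmholtzian $\Delta_1$, which acts on vector fields.

Chen, Wu, Meilă and Kevrekidis [CWMK] proposed to estimate $\Delta_1$ by a weighted Laplacian $\mathcal L_1$ on the edges of a simplicial complex. For uniform sampling, their main theorems expand the expectation of the up and down parts of $\mathcal L_1$, applied to a smooth flow, at a fixed edge. They also give spectral consistency of the down part. Their applications use (i) the eigenvectors of $\mathcal L_1$, (ii) the Helmholtz–Hodge decomposition, and (iii) the resolvent, and they read these objects edge by edge. A bias expansion does not control them, and convergence in mean square would still allow large errors on many edges.

We prove that all three converge in the maximum norm. The result holds in every degree and down to the connectivity scale, and its stochastic term has the exact order. We also find the pointwise limit of the matrix itself, which contains a factor depending on the length of the edge.

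Section 2 recalls Hodge theory and Section 3 defines the estimator. The results are stated in Section 4, compared with earlier work in Section 5, and applied in Section 6. Complete proofs are in the Supplement, whose items carry the prefix S.

## 2 Background: Hodge theory

**Simplicial complex.** Let $X\subset\mathbb R^D$ be finite and $r>0$. A *$k$-simplex* of the Vietoris–Rips (VR) complex is a tuple of $k+1$ distinct points of $X$ with pairwise Euclidean distances at most $r$. Sums over simplices run over ordered tuples.

**Cochains and the coboundary.** The space $\mathcal C^k$ consists of the alternating functions on $k$-simplices, extended by zero to tuples with a repeated point. We put $\|f\|_\infty=\max_\sigma|f(\sigma)|$ and use the rescaled coboundary
$$\delta f(x_0,\dots,x_{k+1})=\frac1r\sum_i(-1)^if(x_0,\dots,\widehat{x_i},\dots,x_{k+1}).$$

**The discrete $k$-Laplacian.** Inner products on cochains determine the adjoint $\delta^*$, the Laplacian $L_k=\delta\delta^*+\delta^*\delta$, and the orthogonal decomposition
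$$\mathcal C^k=\operatorname{im}\delta\oplus\ker L_k\oplus\operatorname{im}\delta^*.$$
The projections onto these gradient, harmonic and curl spaces are the *Hodge projections*.

**$k$-Laplacians on manifolds.** Let $M\subset\mathbb R^D$ be a closed submanifold with a smooth positive measure. Write $\mathrm d$ for the exterior derivative, $\mathrm d^*$ for its adjoint, and $\Delta=\mathrm d\mathrm d^*+\mathrm d^*\mathrm d$. Forms have the analogous decomposition, and $\dim\ker\Delta_k$ is the $k$-th Betti number. Let $\pi$ be the nearest point projection onto $M$ and $[\sigma]$ the affine simplex spanned by $\sigma$. A $k$-form $\alpha$ defines the cochain
$$R\alpha(\sigma)=r^{-k}\int_{[\sigma]}\pi^*\alpha .$$
Its entries are $O(\|\alpha\|_\infty)$, and $\delta R=R\,\mathrm d$ by Stokes' theorem.

## 3 Problem formulation and the estimator

We observe $n$ points $X$ drawn from a density $\rho$ on a $d$-dimensional manifold $M$. Fix the top dimension $m$ of the weighted complex, with $1\le m\le d+1$. The Helmholtzian is the case $k=1$, $m=2$.

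**Algorithm 1.**

1. Build the VR complex of $X$ at radius $r$.
2. Give each $m$-simplex the weight $\mu_m=w/(Zn^{m+1}r^{dm})$, where $w(x_0,\dots,x_m)=\prod_{i<j}\kappa(|x_i-x_j|^2/r^2)$.
3. For $k<m$, set $\mu_k(\sigma)=\sum_z\mu_{k+1}(z,\sigma)$.
4. Equip $\mathcal C^k$, $k\le m$, with $\langle f,g\rangle=c_k^{-1}\sum_\sigma\mu_k(\sigma)f(\sigma)g(\sigma)$. Return $L_k$ for $0\le k<m$.

The associated norm is $\|\cdot\|_2$. For $f\in\mathcal C^k$,
$$\delta^*f(\tau)=\frac{(k+1)c_{k-1}}{r\,c_k}\sum_z\frac{\mu_k(z,\tau)}{\mu_{k-1}(\tau)}f(z,\tau).\tag{1}$$
The target is the Laplacian $\Delta$ of the measure $\rho^{m+1}\,\mathrm{vol}$, and all inner products of forms use this measure. For uniform sampling, $\Delta$ is the usual Hodge Laplacian.

**Choice of constants.** Put $v_0=0$ and $w_0(v)=\prod_{0\le i<j\le m}\kappa(|v_i-v_j|^2)$ for $v_1,\dots,v_m\in\mathbb R^d$. Let $Z=\int w_0$. With $v$ drawn from $w_0/Z$, set
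$$c_k=(k!)^{-2}\,\mathbb E\big[\det(v_i\cdot e_j)_{1\le i,j\le k}^2\big]\quad(1\le k\le d),\qquad c_0=c_{d+1}=1 .$$
For $m=2$, in the notation of [CWMK],
$$L_1=r^{-2}\big(a\,\mathcal L_1^{\rm down}+b\,\mathcal L_1^{\rm up}\big),\qquad a=2/c_1,\quad b=3c_1/c_2 .$$
For a Gaussian kernel without cutoff one has $c_2=3c_1^2/8$, which gives their ratio $a/b=1/4$.

## 4 Uniform consistency results for the graph Helmholtzian

**Assumption 1.** $M$ is smooth, closed and connected. The sample is i.i.d. from a smooth positive density $\rho$.

**Assumption 2.** $\kappa$ is smooth and positive on $[0,1]$, and zero on $(1,\infty)$.

Our constants depend on $\kappa$ only through its minimum on $[0,1]$ and finitely many derivatives. They are therefore uniform over the kernels $\kappa(u)=e^{-ur^2/\varepsilon^2}\mathbb 1(u\le1)$ with bandwidth $\varepsilon\ge r$. This covers the algorithm of [CWMK] in its regime $r=O(\varepsilon^{3/2})$.

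Write $q=D(m+2)+10$ and
$$N=nr^d,\qquad \eta=\sqrt{\frac{\log n}{nr^d}},\qquad 
\epsilon_k=\begin{cases}\eta+r^2\log(1/r),&k\le1,\\ \eta+r,&k\ge2.\end{cases}$$
"With high probability" has the following meaning. For each $A>0$ there are positive constants $r_0,C_0,C,c$ such that, if $r\le r_0$ and $N\ge C_0\log n$, the statement holds with probability at least $1-n^{-A}$, simultaneously for all the cochains and forms it mentions.

**Pointwise convergence of the up and down Laplacians.** For $m=2\le d$ and an edge of length $\ell r$, define
$$\Gamma=\frac{c_1}{2c_2}\,\frac{\int z_2^2\,\kappa_\ell(z)\,dz}{\int\kappa_\ell(z)\,dz},\qquad 
\kappa_\ell(z)=\kappa(|z-\tfrac\ell2e_1|^2)\,\kappa(|z+\tfrac\ell2e_1|^2),\quad z\in\mathbb R^d.$$

**Theorem 1.** *Let $m=2\le d$. With high probability, every 1-form with $\|\alpha\|_{C^q}\le1$ satisfies*
$$\|\delta^*\delta R\alpha-\Gamma\,R\,\mathrm d^*\mathrm d\alpha\|_\infty\le C(r+\eta/r),\qquad
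\|\delta\delta^*R\alpha-R\,\mathrm d\mathrm d^*\alpha\|_\infty\le C(r+\eta/r^2).$$

The proof is in Supplement C. For the indicator kernel, which is the limit in the regime $r\ll\varepsilon$, the factor $\Gamma$ is strictly decreasing in $\ell$. No scalar normalization then makes the up Laplacian consistent on all edges. The next two theorems show that the objects computed from the matrix nevertheless converge on all edges, and need only $r,\eta\to0$.

**Stability in the maximum norm.**

**Theorem 2.** *Let $0\le k<m$. With high probability:*

1. *$\|(I+L_k)^{-1}z\|_\infty\le C\|z\|_\infty$ for all $z\in\mathcal C^k$.*
2. *The Hodge projections have operator norm at most $C\log(1/r)$ for $\|\cdot\|_\infty$.*
3. *If $f$ is a combination of eigenvectors of $L_k$ with eigenvalues at most $\Lambda\le cr^{-2}$, then $\|f\|_\infty\le C(1+\Lambda)^{d/4}\|f\|_2$.*

**Convergence on every simplex.** Let $\hat\lambda_1\le\hat\lambda_2\le\cdots$ and $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L_k$ and $\Delta_k$. The following is our main result.

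**Theorem 3.** *Let $0\le k<m$ and fix $j\ge1$. With high probability, with constants also depending on $j$:*

1. *If $\hat P$ is a Hodge projection, $P_M$ its counterpart on $M$, and $\|\alpha\|_{C^{q+1}}\le1$, then*
$$\|\hat PR\alpha-RP_M\alpha\|_\infty\le C\epsilon_k .$$
2. *If $\|\alpha\|_{C^q}\le1$, then*
$$\|(I+L_k)^{-1}R\alpha-R(I+\Delta)^{-1}\alpha\|_\infty\le C\epsilon_k .$$
3. *$|\hat\lambda_j-\lambda_j|\le C\epsilon_k$. For every unit eigenvector $f$ with eigenvalue $\hat\lambda_j$ there is a unit eigenform $\phi$ with eigenvalue $\lambda_j$ such that*
$$\|f-R\phi\|_\infty\le C\epsilon_k,\qquad\|\delta f-R\,\mathrm d\phi\|_\infty\le C\epsilon_{k+1}.$$

**Sketch of proof of Theorems 2 and 3.** An induction over links bounds one entry of a cochain $f$ by its mean square at scale $r$, together with $\delta f$ and $\delta^*f$. We interpolate $f$ by a Whitney form and follow the heat flow of this form from scale $r$ to scale $1$. At each scale, the sampling noise contributes one term that decays geometrically and one that is *quadratic* in the noise, of size $1/N$. The $O(\log(1/r))$ quadratic terms add up to $O(\eta^2)$, so no logarithm is lost. A duality argument removes the effect of $\Gamma$ when $k=1$. The full proofs are in Supplements D–F.

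**Sharpness.**

**Theorem 4.** *Let $1\le k<m$, and let $\alpha\ne0$ be a smooth $k$-form with $\mathrm d^*\alpha=0$. Suppose that $r\to0$ and $N\ge C_0\log n$. There is $c>0$ such that, with probability tending to one, every $f\in\mathcal C^k$ with $\delta^*f=0$ satisfies*
$$\|f-R\alpha\|_\infty\ge c\sqrt{\frac{\log(1/r)}{nr^d}} .$$

The proof is in Supplement G. Take for $f$ the cochain $R\alpha$ minus its gradient part. This shows that the term $\eta$ in Theorem 3(1) is exact whenever $r$ decays like a power of $n$. If $N/\log n$ stays bounded, then $\log(1/r)\asymp\log n$ and the error stays bounded below. Thus, for $k\ge1$, $r\to0$ and $N\ge C_0\log n$, the Hodge decomposition is uniformly consistent **if and only if** $nr^d/\log n\to\infty$.

## 5 Related works and discussion

**Consistency of higher order Laplacians.** The expansions in [CWMK] integrate the third vertex of a triangle over all of $M$, so they do not see the VR cutoff. Theorem 1 keeps the cutoff, which accounts for the scale $r^2$ and the factor $\Gamma$.

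The closest later work is by Lee and Maggs [LM26], who use the same map $R$, up to scaling, on sampled VR complexes. They prove convergence of inner products and codifferential energies, upper bounds on eigenvalues, and mean square convergence of harmonic 1-forms. Lerch, Wahl and Zamolodtchikov [LWZ25] bound the error of Dirichlet forms with heat kernel weights. Lê [Lê26] proves $L^2$ spectral convergence for a different operator, built from estimated tangent spaces. These results do not control individual entries of eigenvectors.

**Uniform bounds for graph Laplacians.** For $k=0$, Calder, García Trillos and Lewicka [CGL22] prove uniform and approximate Lipschitz convergence of eigenvectors when $nr^{d+4}\gtrsim\log n$, with best rate $(\log n/n)^{1/(d+4)}$. They treat the unnormalized Laplacian and need less smoothness than we do. For $m=1$ and $k=0$, Theorem 3(3) doubles this exponent for the random walk Laplacian. Armstrong and Venkatraman [AV23] obtain pointwise estimates on Euclidean Poisson clouds down to the percolation threshold, again for functions only.

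**Borrowed methods.** The interpolation map is Whitney's, used in numerical Hodge theory by Dodziuk [Dod76]. Our chain homotopies are quantitative acyclic carrier constructions. Localization to links is due to Garland [Gar73]. Comparison with a smooth problem at every scale is the principle of large-scale regularity in homogenization [AL87, AS16]. We also use the Koksma–Hlawka argument, Aubin–Nitsche duality, and the second moment method for mixtures of alternatives.

## 6 Applications of the uniform bounds

**Betti numbers and harmonic flows.** For small $r$ and $\eta$, Theorem 3(1) gives $\dim\ker L_k\ge\dim\ker\Delta_k$, and Theorem 3(3) gives the reverse inequality. Every unit vector in $\ker L_k$ agrees with a harmonic form to within $C\epsilon_k$ on each simplex.

**Edge flow smoothing.** If a smooth flow is observed as $R\alpha+z$, with arbitrary noise $z$, then
$$\|(I+L_1)^{-1}(R\alpha+z)-R(I+\Delta_1)^{-1}\alpha\|_\infty\le C(\epsilon_1+\|z\|_\infty).$$

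**Selecting the radius.** The choice $r=n^{-1/(d+4)}$ gives $\epsilon_1=O(n^{-2/(d+4)}\log n)$.

## 7 Conclusion

We have proved (i) uniform convergence of eigenvectors, resolvents and Hodge decompositions in all degrees, (ii) maximum norm stability at the connectivity scale, and (iii) a lower bound matching the stochastic term. We assume more smoothness than [CWMK]. We do not claim that the bias terms or the eigenvalue bound are optimal, and we do not treat $nr^d<C_0\log n$.

---

# Supplementary Material

## A Notation and standard facts

Balls are closed and Euclidean, $\nu=\rho\,\mathrm{vol}$, and $\lesssim$ hides constants independent of $n$, $r$ and the scale. We take $r$ and $\eta$ as small as needed. Scales lie in $[r,1]$ unless stated otherwise. Put
$$\eta_t=\eta\,(r/t)^{d/2},\qquad\omega_t=N^{-1/2}+\eta_t+r/t .$$
Since $\log(1/r)\le\log n$,
$$\omega_t\lesssim\eta+r/t,\qquad\int_{t_0}^1(\omega_t^2+\eta_t+r/t)\frac{dt}t\lesssim\eta+r/t_0.\tag{S1}$$

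**The net.** Let $\theta=(4m+4)^{-2}$. Fix a maximal $\theta r$-separated set $Y\subset M$, with Voronoi cells $Q_y$. Fix a partition of unity $\psi_y\ge0$, supported in $B(y,2\theta r)$, with $|\nabla^i\psi_y|\le C_ir^{-i}$.

**Test forms.** A form is *$t$-smooth* if $|\nabla^i\alpha|\lesssim t^{-i}$ for $i\le q$. A *$t$-bump* is a form supported in a ball of radius $t$ centered on $M$, with $|\nabla^i\gamma|\le t^{-d-i}$ for $i\le q$. A *$t$-test form* is a combination of $t$-bumps whose coefficients have absolute sum $O(1)$. The estimates of Supplements B–D use at most $q-5$ derivatives. They therefore remain valid after up to five applications of $t\,\mathrm d$ or $t\,\mathrm d^*$.

**Local norms.** For $f\in\mathcal C^k$ let $|f|_y^2=N^{-k-1}\sum_{x_0\in Q_y}f(x_0,\dots,x_k)^2$. For a form let $|\alpha|_y=\sup_{Q_y}|\alpha|$. For cochains, forms and arrays indexed by $Y$, and for all $t\ge r$, put
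$$\|f\|_{(t)}^2=\sup_{x\in M}\,(r/t)^d\sum_{y\in Y\cap B(x,t)}|f|_y^2 .$$
By covering, $\|f\|_{(s)}\lesssim\|f\|_{(t)}\le(s/t)^{d/2}\|f\|_{(s)}$ for $t\le s$. We also use the weak seminorm
$$\{f\}_t=\sup\{|\langle f,R\gamma\rangle|:\gamma\text{ a $t$-bump}\}.$$

**Two cited facts.**

(F1) The operator $H_t=e^{-t^2\Delta}$ commutes with $\mathrm d$ and $\mathrm d^*$. By the heat kernel expansion [BGV92, Ch. 2], for $0<t\le1$ its kernel satisfies
$$|\nabla_x^i\nabla_{x'}^jH_t(x,x')|\le C_{ij}\,t^{-d-i-j}(1+|x-x'|/t)^{-2d-2}.$$
A partition of unity at scale $t$ then shows that each component of $t^i\nabla^iH_t\beta(x)$ equals $\langle\beta,\gamma\rangle$ for a $t$-test form $\gamma$ independent of $\beta$.

(F2) For $j$ i.i.d. points and a class of sets of VC dimension $V$, the largest deviation of a count from its mean has sub-Gaussian norm at most $C\sqrt{Vj}$. This is [Ver18, Theorem 8.3.23] combined with the bounded differences inequality.

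## B Sampling estimates

Define the local discrepancy
$$\xi_y=N^{-1}\Big(1+\sup_U\big|\#(X\cap U)-n\nu(U)\big|\Big),$$
where $U$ ranges over intersections of $B(y,10r)$, at most $m$ other balls, and one orthant. This class has bounded VC dimension.

**Lemma S1 (Local quadrature).** *Suppose $\xi_y\le1$. Let $\Phi$ be a function on $(\mathbb R^D)^{m+1}$ whose derivatives of order $i\le D$ are $O(r^{-i})$ on $B(y,11r)^{m+1}$. Let $\tau$ be a simplex in $B(y,5r)$ with $m+1-l$ vertices, $l\ge1$. We allow $\tau$ to be empty if $w\Phi$ vanishes on $M^{m+1}$ unless $x_0\in B(y,5r)$. Then*
$$\Big|N^{-l}\sum_{\zeta:\,(\tau,\zeta)\text{ an $m$-simplex}}(w\Phi)(\tau,\zeta)-r^{-dl}\int(w\Phi)(\tau,\zeta)\,d\nu^l(\zeta)\Big|\lesssim\xi_y .$$

**Proof.** Allowing repeated points costs $O(1/N)$. We replace $N^{-1}$ times the counting measure by $r^{-d}\nu$, one variable at a time. Both measures have bounded mass on $B(y,10r)$.

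In one variable, $w\Phi$ is the indicator of an intersection of at most $m$ balls times a function $F$ that is smooth at scale $r$. After cutting $F$ off outside $B(y,11r)$, we have $F(z)=\int\mathbb 1(z\ge z')\,\partial_1\cdots\partial_DF(z')\,dz'$, with $\int|\partial_1\cdots\partial_DF|\lesssim1$. Hence each replacement costs $O(\xi_y)$. ∎

For $k$-forms put $\mathcal I(\beta,\gamma)=(c_kZr^{dm})^{-1}\int w\,R\beta\,R\gamma\,d\nu^{m+1}$, where $R$ is evaluated on the first $k+1$ points.

**Lemma S2 (The good event).** *With high probability, for every $t$:*

(a) *$\max_y\xi_y\lesssim\eta$ and $\|\xi\|_{(t)}\lesssim N^{-1/2}+\eta_t$.*

(b) *$|\langle R\beta,R\gamma\rangle-\mathcal I(\beta,\gamma)|\lesssim\eta_t$ for all $t$-smooth $\beta$ and all $t$-bumps $\gamma$.*

**Proof.** We may replace $X$ by a Poisson process of intensity $n\nu$, since conditioning on $n$ points multiplies failure probabilities by $O(\sqrt n)$. It suffices to treat dyadic $t/r$ and balls centered in $Y$, of which there are $O(n\log n)$. Split $Y$ into boundedly many classes, in each of which the balls $B(y,10r)$ are disjoint. Variables determined by these balls are independent within a class.

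(a) Apply (F2) conditionally on the number $n_y$ of points in $B(y,10r)$, and Bernstein's inequality to $n_y$. This gives $\mathbb P(\xi_y>s)\le Ce^{-cNs^2}$ for $0<s\le1$. So $\min(\xi_y,1)$ has sub-Gaussian norm $O(N^{-1/2})$. For a fixed $S\subset Y$, Chernoff's bound in each class yields
$$\sum_{y\in S}\min(\xi_y,1)^2\lesssim(|S|+\log n)/N,$$
except with probability at most any prescribed negative power of $n$. Singletons give $\xi_y\lesssim\eta$, and in particular $\xi_y<1$. Balls give the second bound.

(b) The function $t^dR\beta\,R\gamma$ is a sum of boundedly many products $G\Phi$. Here $G$ is a product of two minors of the vectors $(x_i-x_0)/r$, and $\Phi$ is smooth at scale $t$ on $(\mathbb R^D)^{m+1}$. Only tuples in a ball $B(x,Ct)$ contribute. On a slightly larger region expand $\Phi=\sum_la_le_l$ in a Fourier series of period $C't$, with $l\in\mathbb Z^{D(m+1)}$ and $|a_l|\lesssim(1+|l|)^{5-q}$.

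Let $\mathcal Z_{y,l}$ be $r^{-d}\sum_\sigma\mu_m(\sigma)\psi_y(x_0)Ge_l$ minus its mean. By Mecke's formula, that mean is the corresponding integral. Thus the error in (b) is at most a constant times the sum over $G$ of
$$(r/t)^d\sum_l(1+|l|)^{5-q}\Big|\sum_{y\in S}\mathcal Z_{y,l}\Big|,\qquad|S|\lesssim(t/r)^d.\tag{S2}$$
This expression does not depend on $\beta$ or $\gamma$.

On the event in (a), we may multiply $\mathcal Z_{y,l}$ by $\mathbb 1(\xi_y\le1)$. By Lemma S1 the product has sub-Gaussian norm $O((1+|l|)^DN^{-1/2})$. Its mean is $O(e^{-cN})=O(1/n)$, by Cauchy–Schwarz and $|\mathcal Z_{y,l}|\lesssim(1+n_y/N)^{m+1}$. By independence and the triangle inequality, the truncated version of (S2) has sub-Gaussian norm $O((r/t)^{d/2}N^{-1/2})$. A union bound finishes the proof. ∎

**In Supplements C–F and the rest of this section we work on this event.** Every ball $B(y,\theta r)$ or $B(y,10r)$ then contains $\asymp N$ points. The barycenter of a simplex with at most $m+1$ vertices lies within $(1-\frac1{m+1})r$ of its entire convex hull, and within $O(r^2)$ of $M$. Hence some $B(y,\theta r)$ lies within distance $r$ of all its vertices. It follows that *every* simplex of dimension $k\le m$ has
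$$\mu_k(\sigma)\asymp r^dN^{-k-1}.\tag{S3}$$
Consequently $\|f\|_2^2\asymp r^d\sum_y|f|_y^2$, and
$$\|f\|_2\lesssim\|f\|_{(t)}\lesssim\min\big(\|f\|_\infty,\,t^{-d/2}\|f\|_2\big),\qquad\{f\}_t+t\{\delta^*f\}_t\lesssim\|f\|_{(t)}.\tag{S4}$$

Call an operator on cochains *local* if its $(\sigma,\sigma')$ entry is $O(N^{-|\sigma'\setminus\sigma|})$ and vanishes unless $\operatorname{diam}(\sigma\cup\sigma')\lesssim r$. Its absolute row sums are then bounded. Its adjoint is local, by (S3) and the identity $|\sigma|+|\sigma'\setminus\sigma|=|\sigma'|+|\sigma\setminus\sigma'|$. By Schur's test, local operators are bounded for $\|\cdot\|_\infty$, for the $\ell^2$ norms with weights $N^{-|\sigma|}$, and for all $\|\cdot\|_{(t)}$. Both $r\delta$ and $r\delta^*$ are local.

Put $\mathcal Q(\alpha,\gamma)=\langle R\alpha,R\gamma\rangle-\langle\alpha,\gamma\rangle$.

**Lemma S3 (Inner products).** *If $\alpha$ is $s$-smooth and $\gamma$ is a $t$-bump, with $t\le s$, then $|\mathcal Q(\alpha,\gamma)|\lesssim\eta_t+r^2/s^2$. If $t=r$ and $\gamma$ is centered in $Q_y$, then $\eta_t$ can be replaced by $\xi_y$.*

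**Proof.** By Lemmas S1 and S2, it suffices to prove
$$|\mathcal I(\alpha,\gamma)-\langle\alpha,\gamma\rangle|\lesssim r^2\|\alpha\|_{C^2}\|\gamma\|_{L^1}.$$
Let $\Theta_u$ invert the orthogonal projection $M\to T_uM$ near $u$. If $x_i=\Theta_u(rv_i)$ with $v_i$ bounded, then
$$|x_i-x_j|^2/r^2=|v_i-v_j|^2+r^2G_{ij}(v)+O(r^3),$$
where $G_{ij}$ is an even polynomial. The gradient of $|v_i-v_j|^2$ does not vanish at the cutoff. So, with $w$ regarded as a function of $v$,
$$\int|w-w_0|\,dv\lesssim r^2,\qquad\int|w(v)-w(-v)|\,dv\lesssim r^3.\tag{S5}$$
The first bound also holds with some $v_i$ fixed, if factors joining two fixed points are omitted. The second will be used with $v_0=0$.

Write $R\gamma$ as an integral over barycentric coordinates $b_0,\dots,b_k$, and fix these. Parametrize $(x_0,\dots,x_m)$ by $u=\pi(\sum b_ix_i)$ and by $x_i=\Theta_u(rv_i)$, subject to $\sum b_iv_i=0$. With Lebesgue measure in the differences $v_i-v_0$, the Jacobian is $r^{dm}$ times a smooth function of $(u,rv)$ that equals $1$ at $rv=0$. Therefore
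$$\mathcal I(\alpha,\gamma)=\frac1{c_kZ}\int db\int_Mdu\int w\,\gamma_u(\Psi(r,v))\,dv .$$
Here the $k$-vector $\Psi$ is the product of $\bigwedge_{i=1}^k\mathrm d\pi((x_i-x_0)/r)$, of $R\alpha$, of $\prod_i\rho(x_i)$, and of the normalized Jacobian.

The function $\Psi$ is smooth through $r=0$, with $|\partial_r^2\Psi|\lesssim\|\alpha\|_{C^2}$ and $\Psi(-r,-v)=\Psi(r,v)$. Its linear term in $r$ is thus odd in $v$, and integrates to zero against $w_0$. Its constant term gives $\langle\alpha,\gamma\rangle$, by the definition of $c_k$ and the invariance of $w_0$ under signed permutations of coordinates. Now (S5) completes the proof. ∎

## C Proofs of the pointwise convergence of the up and down Helmholtzian

**Lemma S4.** *Let $\alpha$ be a $t$-smooth $k$-form, $1\le k\le m$, and let $\tau$ be a $(k-1)$-simplex with a vertex in $Q_y$.*

(a) *$r\,|\delta^*R\alpha(\tau)|\lesssim\xi_y+r/t$.*

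(b) *If $k=1$ and $t=1$, then $|(\delta^*R\alpha-R\,\mathrm d^*\alpha)(\tau)|\lesssim r^2+\xi_y/r$.*

(c) *If $k=m=2\le d$ and $t=1$, then $|(\delta^*R\alpha-\Gamma R\,\mathrm d^*\alpha)(\tau)|\lesssim r+\xi_y/r$.*

**Proof.** By (1), $r\delta^*R\alpha(\tau)$ is $(k+1)c_{k-1}/c_k$ times the $w$-weighted average of $R\alpha(z,\tau)$ over the $m$-simplices extending $\tau$, where $z$ is the first added vertex. By Lemma S1 and (S3), replacing the sums by integrals changes this average by $O(\xi_y)$.

We compute the integrals in the chart $\Theta_u$, where $u$ is the projection of the barycenter of $\tau$. In this chart the metric is Euclidean up to $O(r^2)$. The parametrizations of projected simplices are affine up to $O(r^3)$ in $C^1$. So, apart from $w$, the terms of order $1$ and $r$ in the integrands are those of flat space.

(a) With error $O(r/t)$, freeze $\alpha$ and $\rho$ and replace $w$ by $w_0$. Reflect through an affine $(k-1)$-plane containing $\tau$, acting as $-1$ on its normal space. This preserves $w_0$ and reverses the sign of $R\alpha(z,\tau)$. Hence the frozen integral vanishes.

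(b) Here $v_0=0$. The numerator is $\int w\,(\Psi_0+r\Psi_1+r^2\Psi_2)\,dv+O(r^3)$, with $\Psi_0,\Psi_2$ odd and $\Psi_1$ even. By (S5) it equals $r\int w_0\Psi_1+O(r^3)$. The denominator is $Z\rho(u)^m(1+O(r^2))$. Explicitly,
$$\Psi_1=-\rho(u)^m\Big[\tfrac12\nabla_{v_1}\alpha(v_1)+\alpha(v_1)\sum_{i=1}^mv_i\cdot\nabla\log\rho\Big].$$
Exchangeability of the $m+1$ points gives $\mathbb E\,v_1v_1^\top=c_1I$ and $\mathbb E\,v_1v_i^\top=\frac{c_1}2I$ for $i\ge2$. After multiplication by $2/(c_1r)$ we obtain
$$-\operatorname{div}\alpha-(m+1)\alpha(\nabla\log\rho)+O(r^2)=\mathrm d^*\alpha+O(r^2).$$

(c) The edge has coordinates $\mp rv/2$, with $|v|=\ell+O(r^2)$. Let the third vertex have coordinate $rz$. Up to $O(r^2)$ and the common factor $\rho(u)$, the integrand is $w$ times
$$\tfrac12\,\alpha_{rz/3}(v,z)\,(1+rz\cdot\nabla\log\rho).$$
By (S5) we may use the weight $\kappa_{|v|}$. Under it, $z$ has mean zero and covariance $s_\perp I+s'vv^\top$, where $s_\perp$ is the ratio of integrals in the definition of $\Gamma$. The second part of the covariance drops out by antisymmetry of $\alpha$. The average is
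$$\frac{rs_\perp}6\Big[\sum_i\nabla_{e_i}\alpha(v,e_i)+3\alpha(v,\nabla\log\rho)\Big]+O(r^2)=\frac{rs_\perp}6\,\mathrm d^*\alpha(v)+O(r^2).$$
Multiply by $3c_1/(c_2r)$, and note that $\Gamma$ is Lipschitz in $\ell$. ∎

**Proof of Theorem 1.** For the up part, apply (c) to $\mathrm d\alpha$. For the down part, apply $\delta$ to (b). ∎

For the indicator kernel, slicing the intersection of the two balls shows that $(d+1)s_\perp$ is the average of $1-x^2$ over $[\ell/2,1]$ with weight $(1-x^2)^{(d-1)/2}$. This is strictly decreasing in $\ell$, as claimed in Section 4.

## D Technical lemmas on cochains

Let $X_y=X\cap B(y,\theta r)$. For $x\in X$ define a function on $M$ by
$$p_x=\sum_y\psi_y\,\mathbb 1(x\in X_y)/|X_y| .$$
Then $\sum_xp_x=1$, $\operatorname{supp}p_x\subset B(x,3\theta r)$, and $|\nabla^ip_x|\le C_iN^{-1}r^{-i}$. The Whitney form of $f\in\mathcal C^k$ is
$$Wf=r^k\sum f(x_0,\dots,x_k)\,p_{x_0}\,\mathrm dp_{x_1}\wedge\dots\wedge\mathrm dp_{x_k}.$$

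**Lemma S5 (Interpolation).** *We have $\mathrm dW=W\delta$, and $W$ and $R$ are bounded for every $\|\cdot\|_{(t)}$. If $\beta$ is $t$-smooth and $\gamma$ is a $t$-bump, then $|\langle WR\beta-\beta,\gamma\rangle|\lesssim r/t$.*

**Proof.** The identity follows from $\sum p_x=1$ and $\sum\mathrm dp_x=0$. Cauchy–Schwarz gives $|Wf|_y\lesssim\max_{|y'-y|\le Cr}|f|_{y'}$, and the same bound is clear for $R$.

Let $F=\sum_xp_x\,x:M\to\mathbb R^D$. Then $|F(u)-u|\le r$ and $|\mathrm dF|\lesssim1$. In the formula for $WR\beta(u)$, freeze $\pi^*\beta$ at $F(u)$. Since $\sum_x(x-x_0)\,\mathrm dp_x=\mathrm dF$, this gives $WR\beta=F^*\pi^*\beta+O(r/t)$. The straight homotopy from the inclusion to $F$ gives $F^*\pi^*\beta-\beta=\mathrm d\beta_1+\beta_2$, with $|\beta_1|\lesssim r\|\beta\|_\infty$ and $|\beta_2|\lesssim r\|\mathrm d\beta\|_\infty$. Pair with $\gamma$ and use $\|\mathrm d^*\gamma\|_{L^1}\lesssim1/t$. ∎

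For a simplex $\tau$, put $U_\tau=\bigcap_{x\in\tau}B(x,r)$.

**Lemma S6 (Homotopies).**

(a) *There is a local operator $K$, lowering degree by one, such that $f=RWf+r(\delta K+K\delta)f$ for $f\in\mathcal C^k$, $k\le m$.*

(b) *Let $\tau$ have between $1$ and $m$ vertices. On the VR complex of $X\cap U_\tau$, augmented by the empty simplex, there is a local operator $K_\tau$ with $f=r(\delta K_\tau+K_\tau\delta)f$ in degrees $0\le k<m$. The constants do not depend on $\tau$.*

**Proof.** Let $a=1/(m+1)$, so that $4\theta=a^2/4$. In case (a), take $U=\mathbb R^D$ and $\varphi=\mathrm{id}$. In case (b), take $U=U_\tau$ and $\varphi(z)=z+\frac a4(o-z)$, where $o$ is the barycenter of $\tau$; here $B(o,ar)\subset U\subset B(o,r)$. By convexity, in both cases,
$$|\varphi(z)-z|\le ar/4,\qquad B(\varphi(z),4\theta r)\subset U\qquad(z\in U).$$

We use oriented chains on $X\cap U$. Define a chain map $S$ by
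$$f(S\sigma)=r^{-k}\int_{\varphi[\sigma]}\pi^*Wf.$$
The set $\varphi[\sigma]$ is within $O(r^2)\le\theta r$ of $M$. So the vertices of $S\sigma$ are within $4\theta r$ of $\varphi[\sigma]$, and lie in $U$. The coefficients of $S\sigma$ are $O(N^{-k-1})$, and $S$ preserves the total mass of 0-chains.

Let $\bar\sigma$ be the barycenter of $\sigma$, and let $b_\sigma=\sum_xp_x(\pi\varphi\bar\sigma)\,[x]$, a 0-chain of mass one. With $*$ denoting the cone, define recursively
$$T\sigma=b_\sigma*(\sigma-S\sigma-T\partial\sigma),\qquad T\emptyset=0 .$$
By induction, all vertices in the bracket lie in $U$ and within $(a/4+4\theta)r$ of $[\sigma]$. Those of $b_\sigma$ lie in $U$ and within the same distance of $\bar\sigma$. Since $1-a+2(a/4+4\theta)\le1$, the cone belongs to the VR complex.

Also by induction, the bracket is a reduced cycle, so $\partial T+T\partial=I-S$. Finally, the coefficient of $\sigma'$ in $T\sigma$ is $O(N^{-|\sigma'\setminus\sigma|})$, because each cone adds one vertex and one factor $O(1/N)$. Thus $Kf=f\circ T$ is local, which proves (a).

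In case (b), put $K'f(\zeta)=r^{-k}\int_{[o,\varphi\zeta]}\pi^*Wf$ for $f$ of degree $k$. The simplex $[o,\varphi\zeta]$ lies in $\varphi(U)$ and in the convex hull of $\tau\cup\zeta$. So $K'$ involves only vertices in $U$, and it is local. Stokes' theorem gives $f\circ S=r(\delta K'+K'\delta)f$. Take $K_\tau=K+K'$. ∎

**Lemma S7 (From mean squares to entries).** *For $f\in\mathcal C^k$, $k\le m$,*
$$\|f\|_\infty\lesssim\|f\|_{(r)}+r\|\delta f\|_\infty+r\|\delta^*f\|_\infty .$$

**Proof.** For a simplex $\tau$ with $1\le j\le k+1$ vertices, let $f_\tau(\zeta)=f(\tau,\zeta)$. On cochains of $X\cap U_\tau$ use the norm $\|u\|_\tau^2=\sum_\zeta N^{-|\zeta|}u(\zeta)^2$. Put $M_j=\max_{|\tau|=j}\|f_\tau\|_\tau$ and $M_0=\|f\|_{(r)}$. As $M_{k+1}=\|f\|_\infty$, it suffices to prove
$$M_j\lesssim M_{j-1}+r\|\delta f\|_\infty+r\|\delta^*f\|_\infty .$$

The identity
$$r\delta f(\tau,\zeta)=\sum_{i=0}^{j-1}(-1)^if(\tau\setminus x_i,\zeta)+(-1)^jr\delta f_\tau(\zeta)$$
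holds also when $\zeta$ meets $\tau$. It gives $\|r\delta f_\tau\|_\tau\lesssim r\|\delta f\|_\infty+M_{j-1}$. If $j=k+1$, then $r\delta f_\tau$ is the constant $f(\tau)$ on $\asymp N$ points, and we are done.

If $j\le k$, pair the identity of Lemma S6(b) with $f_\tau$, using the weights $r^{-d}N^j\mu_k(\tau,\zeta)$. By (S3) these are $\asymp N^{-|\zeta|}$ on the support of $f_\tau$. In the term containing $\delta K_\tau f_\tau$, sum by parts in $\zeta$. This produces the sums $\sum_z\mu_k(\tau,z,\zeta')f(\tau,z,\zeta')$, which by (1) are constant multiples of $r\mu_{k-1}(\tau,\zeta')\,\delta^*f(\tau,\zeta')$. Since $K_\tau$ is bounded,
$$\|f_\tau\|_\tau^2\lesssim\big(r\|\delta^*f\|_\infty+\|r\delta f_\tau\|_\tau\big)\|f_\tau\|_\tau .\qquad∎$$

The map $R$ commutes with differentials. We now construct a nearby map that commutes with codifferentials. For a $k$-form $\alpha$, $k\le m$, define $J\alpha\in\mathcal C^k$ by
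$$\langle J\alpha,v\rangle=\langle\alpha,Wv\rangle+r\langle R\alpha,K\delta v\rangle+r\langle R\,\mathrm d^*\alpha,Kv\rangle\qquad(v\in\mathcal C^k).\tag{S6}$$
Put $E=J-R$.

**Lemma S8 (Correction map).** *We have $\delta^*J=J\mathrm d^*$. If $\alpha$ is $t$-smooth, then for every scale $s$,*
$$\|E\alpha\|_\infty\lesssim\eta+\varrho,\qquad\|E\alpha\|_{(s)}\lesssim N^{-1/2}+\eta_s+\varrho,\tag{S7}$$
*with $\varrho=r/t$. If $t=1$ and $k\le1$, one can take $\varrho=r^2$. For a $t$-bump $\gamma$ and any cochain $v$,*
$$|\langle Wv,\gamma\rangle-\langle v,R\gamma\rangle|\lesssim\omega_t\|v\|_{(t)}+r\|\delta v\|_{(t)}.\tag{S8}$$

**Proof.** Putting $v=\delta u$ in (S6) gives $\langle J\alpha,\delta u\rangle=\langle J\mathrm d^*\alpha,u\rangle$. Expanding $v$ in $\langle R\alpha,v\rangle$ by Lemma S6(a) gives
$$\langle E\alpha,v\rangle=-\mathcal Q(\alpha,Wv)-r\langle\delta^*R\alpha-R\,\mathrm d^*\alpha,Kv\rangle .$$
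Let $v$ be the alternating indicator of one simplex $\sigma$. By (S3), $Wv$ is $\mu_k(\sigma)$ times an $r$-test form supported near $\sigma$. Moreover, $K^*$ is local. Lemmas S3 and S4(a,b) give
$$|E\alpha(\sigma)|\lesssim\varrho+\max\{\xi_y:\operatorname{dist}(y,\sigma)\le Cr\}.$$
Now Lemma S2(a) gives (S7).

By (S6), the difference in (S8) equals $\langle v,E\gamma\rangle-r\langle R\gamma,K\delta v\rangle-r\langle R\,\mathrm d^*\gamma,Kv\rangle$. The cochain $E\gamma$ is supported in a ball of radius $Ct$, and $\|t^dE\gamma\|_{(t)}\lesssim\omega_t$. Cauchy–Schwarz gives (S8). ∎

## E Regularity of cochains

**Lemma S9 (One scale).** *If $v\in\mathcal C^k$, $k\le m$, and $\delta^*v=h+\delta^*e$, then*
$$\|v\|_{(t)}\lesssim\|H_tWv\|_\infty+t\|\delta v\|_{(t)}+t\|h\|_{(t)}+\|e\|_{(t)} .$$

**Proof.** Let $B_t=\int_0^t2l\,\mathrm d^*H_l\,dl$, so that $I-H_t=\mathrm dB_t+B_t\mathrm d$. With $\mathcal K=rK+RB_tW$, Lemma S6(a) gives
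$$v=b+\delta u,\qquad u=\mathcal Kv,\quad b=RH_tWv+\mathcal K\delta v .$$
By (F1), with $l'=\max(l,r)$,
$$|l\,\mathrm d^*H_l\beta|_y\lesssim\sum_{y'}(r/l')^d(1+|y-y'|/l')^{-2d-2}|\beta|_{y'} .$$
By Jensen's inequality and covering, this matrix is bounded on $\|\cdot\|_{(s)}$ for all $s\ge l'$. Hence $\mathcal K$ has norm $O(t)$ on $\|\cdot\|_{(s)}$, uniformly in $s\ge t$, including $s>1$.

Choose a center $x$ attaining $\|v\|_{(s)}$. Let $0\le\chi\le1$ be $1/s$-Lipschitz, equal to $1$ on $B(x,3s)$, and zero outside $B(x,4s)$. Evaluate $\chi$ on a simplex by averaging over the vertices. Then $\chi\,\delta u=\delta(\chi u)+b'$, with $\|b'\|_{(s)}\lesssim(t/s)\|v\|_{(s)}$. Since $\delta^*(v-e)=h$,
$$\langle v-e,\chi v\rangle=\langle v-e,\chi b+b'\rangle+\langle h,\chi u\rangle .$$
All these pairings are supported in $B(x,Cs)$. Dividing by $s^d$, and taking every norm at scale $s$, we get
$$\|v\|^2\lesssim\|e\|\|v\|+(\|v\|+\|e\|)\big(\|b\|+\tfrac ts\|v\|\big)+t\|h\|\|v\| .$$
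Take $s/t$ to be a large constant and absorb. The norms at scales $s$ and $t$ are then comparable. ∎

**Proposition S10 (All scales).** *Let $f\in\mathcal C^k$, $k\le m$, satisfy $\delta f=g$ and $\delta^*f=h+\delta^*e$, with $g=0$ if $k=m$. Put $\alpha_t=H_tWf$ and*
$$\mathcal A(t)=t\|g\|_{(t)}+t\|h\|_{(t)}+\|e\|_{(t)} .$$
*Then*
$$\|f-R\alpha_t\|_{(t)}\lesssim\mathcal A(t)+\omega_t\|f\|_{(t)}.\tag{S9}$$
*Moreover, there is a constant $C_1$ such that, for $C_1r\le t_0\le s\le1$,*
$$\|f\|_{(t_0)}\lesssim\{f\}_s+\mathcal A(t_0)+\int_{t_0}^s\Big(\omega_t\mathcal A(t)+t\{\delta^*f\}_t+t^2\{\delta^*g\}_t\Big)\frac{dt}t.\tag{S10}$$
*The expression in parentheses is $O(\mathcal A(t))$.*

**Proof.** The last assertion follows from (S4). Let $\mathcal B(t)$ be the right side of (S9).

*Step 1: approximation at scale $t$.* By (F1), $\alpha_t$ is $\|f\|_{(t)}$ times a $t$-smooth form. Likewise $t\,\mathrm d\alpha_t=tH_tWg$ is $\mathcal A(t)$ times a $t$-smooth form. The components of $t^{i+1}\nabla^i\mathrm d^*\alpha_t$ have the form $\langle Wf,t\,\mathrm d\gamma\rangle$, with $\gamma$ a $t$-test form. By (S8), they equal $t\langle\delta^*f,R\gamma\rangle+O(\mathcal B(t))$, which is $O(\mathcal B(t))$. Thus $t\,\mathrm d^*\alpha_t$ is $\mathcal B(t)$ times a $t$-smooth form.

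Put $v=f-R\alpha_t$. Then $t\|\delta v\|_{(t)}\lesssim\mathcal A(t)$, and
$$\delta^*v=(h-J\mathrm d^*\alpha_t)+\delta^*(e+E\alpha_t).$$
By (S7), $t\|J\mathrm d^*\alpha_t\|_{(t)}+\|E\alpha_t\|_{(t)}\lesssim\mathcal B(t)$. Also,
$$H_tWv=(\alpha_t-H_t\alpha_t)+H_t(\alpha_t-WR\alpha_t).$$
The first term is $O(t^2\|\Delta\alpha_t\|_\infty)=O(\mathcal B(t))$. The second is $O(\frac rt\|f\|_{(t)})$, by (F1) and Lemma S5. Lemma S9 now gives (S9).

*Step 2: the noise enters quadratically.* For a $t$-test form $\gamma$,
$$\langle Wf,\gamma\rangle-\langle f,R\gamma\rangle=\big[\langle Wv,\gamma\rangle-\langle v,R\gamma\rangle\big]+\langle WR\alpha_t-\alpha_t,\gamma\rangle-\mathcal Q(\alpha_t,\gamma).$$
Apply (S8) and (S9) to the bracket, and Lemmas S5 and S3 to the other two terms. This yields
$$|\langle Wf,\gamma\rangle-\langle f,R\gamma\rangle|\lesssim\omega_t\mathcal A(t)+(\omega_t^2+\eta_t+r/t)\|f\|_{(t)}.\tag{S11}$$

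*Step 3: summing the scales.* We have $t\partial_t\alpha_t=-2t^2(\mathrm d\mathrm d^*+\mathrm d^*\mathrm d)\alpha_t$. The components of $t^2\mathrm d\mathrm d^*\alpha_t$ have the form $\langle Wf,t\,\mathrm d\gamma\rangle$, and we apply (S11) to them. The components of $t^2\mathrm d^*\mathrm d\alpha_t$ have the form $t\langle Wg,t\,\mathrm d\gamma\rangle$, and we apply (S8), noting that $\delta g=0$. Hence
$$\|t\partial_t\alpha_t\|_\infty\lesssim t\{\delta^*f\}_t+t^2\{\delta^*g\}_t+\omega_t\mathcal A(t)+(\omega_t^2+\eta_t+r/t)\|f\|_{(t)} .$$
At the two ends, (S8) and (S9) give
$$\|\alpha_s\|_\infty\lesssim\{f\}_s+\mathcal B(t_0),\qquad\|f\|_{(t_0)}\lesssim\|\alpha_{t_0}\|_\infty+\mathcal B(t_0).$$
Integrate against $dt/t$ and use $\|f\|_{(t)}\lesssim\|f\|_{(t_0)}$. By (S1), the total coefficient of $\|f\|_{(t_0)}$ on the right is $O(\eta+r/t_0)$. It is at most $1/2$ when $C_0$ and $C_1$ are large. ∎

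For a $1$-smooth $\alpha$ and a $t$-bump $\gamma$, the relation $\delta^*J=J\mathrm d^*$ gives
$$\langle\delta^*E\alpha,R\gamma\rangle=\langle E\mathrm d^*\alpha,R\gamma\rangle+\mathcal Q(\mathrm d^*\alpha,\gamma)-\mathcal Q(\alpha,\mathrm d\gamma).$$
By Lemma S3,
$$t\{\delta^*E\alpha\}_t\lesssim t\|E\mathrm d^*\alpha\|_\infty+r^2+\eta_t.\tag{S12}$$

**Corollary S11.** *In Proposition S10, let $e=E\alpha$, where $\alpha$ is $a$ times a $1$-smooth $k$-form and $a\ge0$. For $C_1r\le s\le1$,*
$$\|f\|_\infty\lesssim\{f\}_s+a\epsilon_k+r\|g\|_\infty+r\|h\|_\infty+\int_r^s\big(\|h\|_{(t)}+\omega_t\|g\|_{(t)}+t\{\delta^*g\}_t\big)\,dt.\tag{S13}$$
*The integrand is $O(\|g\|_{(t)}+\|h\|_{(t)})$. In particular,*
$$\|f\|_\infty\lesssim s^{-d/2}\|f\|_2+s\|g\|_\infty+s\|h\|_\infty+a\epsilon_k.\tag{S14}$$

**Proof.** Combine Lemma S7 with (S10) at $t_0=C_1r$, using $r\|\delta^*e\|_\infty\lesssim\|e\|_\infty$. For $a=1$, the contribution of $e$ is at most a constant times
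$$\|E\alpha\|_\infty+\int_r^1\big(\omega_t\|E\alpha\|_{(t)}+t\{\delta^*E\alpha\}_t\big)\frac{dt}t .$$
Let $\varrho=r^2$ if $k\le1$, and $\varrho=r$ otherwise. By (S7),
$$\omega_t\|E\alpha\|_{(t)}\lesssim N^{-1}+\eta_t^2+\eta\varrho+(r/t)(\eta+\varrho),$$
and the integral of this against $dt/t$ is $O(\eta+\varrho)$. By (S12), the other integral is $O(\eta+\varrho+r^2\log(1/r))$. The total is $O(\epsilon_k)$. ∎

## F Proofs of stability and uniform consistency

### F.1 Hodge projections

**Proof of Theorems 2(2) and 3(1).** Let $P$ and $P'$ be the projections onto $\operatorname{im}\delta$ and $\ker\delta$. The Hodge projections are $P$, $P'-P$ and $I-P'$. Both $f=Pz$ and $f=P'z$ satisfy
$$\delta f=0,\qquad\delta^*f=\delta^*z,\qquad\|f\|_2\le\|z\|_2 .$$
Apply (S10) with $e=z$ and $s=1$, and then Lemma S7. This gives
$$\|Pz\|_{(t)}\lesssim\log(2/t)\|z\|_\infty,\qquad\|Pz\|_\infty\lesssim\log(1/r)\|z\|_\infty,\tag{S15}$$
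and the same for $P'$. Theorem 2(2) follows.

Write $\alpha=\alpha_g+\alpha_h+\alpha_c$ for the exact, harmonic and coexact parts. They are $1$-smooth by elliptic regularity. The cochain $R\alpha_g$ is exact, and $J(\alpha_h+\alpha_c)$ is coclosed. The cochain $R(\alpha_g+\alpha_h)$ is closed, and $J\alpha_c\in\operatorname{im}\delta^*$. Hence
$$PR\alpha-R\alpha_g=-PE(\alpha_h+\alpha_c),\qquad P'R\alpha-R(\alpha_g+\alpha_h)=-P'E\alpha_c .$$
Both are $O(\epsilon_k)$ in the maximum norm, by (S14) with $s=1$ and by (S7). ∎

### F.2 The resolvent

**Proposition S12.** *Let $k<m$, $u\in\mathcal C^k$, $a=\|\alpha\|_{C^q}$, and $z=(I+L_k)u-R(I+\Delta)\alpha$. There is $s_0>0$ such that, for $C_1r\le s\le s_0$,*
$$\|u-R\alpha\|_\infty\le Cs\|z\|_\infty+C_s(\|z\|_2+a\epsilon_k),$$
*where $C$ does not depend on $s$. Moreover, $\|\delta(u-R\alpha)\|_\infty\lesssim\|z\|_\infty+a\epsilon_{k+1}$.*

**Proof.** Define
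$$f=u-R\alpha,\quad g=\delta f,\quad h=\delta^*u-J\mathrm d^*\alpha,\quad\tilde h=h+E\mathrm d^*\alpha,\quad b=z-f-E\mathrm d^*\mathrm d\alpha .$$
For $k=0$, the terms $h$ and $\tilde h$ are absent. Direct substitution gives $\delta\tilde h+\delta^*(g-E\mathrm d\alpha)=b$. Separating the exact part, we obtain three first order systems:
$$\begin{aligned}
\delta f&=g,&\delta^*f&=h+\delta^*E\alpha,\\
\delta\tilde h&=Pb,&\delta^*\tilde h&=\delta^*E\mathrm d^*\alpha,\\
\delta g&=0,&\delta^*g&=b-Pb+\delta^*E\mathrm d\alpha .
\end{aligned}$$

*Energy.* These equations give $\langle b,f\rangle=\langle\tilde h,h\rangle+\langle Pb,E\alpha\rangle+\langle g-E\mathrm d\alpha,g\rangle$. By (S7) and Young's inequality,
$$\|f\|_2+\|g\|_2+\|h\|_2\lesssim\|z\|_2+a\epsilon_{k+1}.$$

*Maximum norm.* Apply (S13) with $s=1$ to the second and third systems. By (S15), the terms involving $b$ contribute $O(\|b\|_\infty)$, because $\log(2/t)$ is integrable. By (S4), $\{h\}_1=\{\delta^*(f-E\alpha)\}_1\lesssim\|f\|_\infty+a\epsilon_k$. Using the energy bound for $\{g\}_1$, we find
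$$\|h\|_\infty+\|b\|_\infty\lesssim\|f\|_\infty+\|z\|_\infty+a\epsilon_k,\qquad\|g\|_\infty\lesssim\|f\|_\infty+\|z\|_\infty+a\epsilon_{k+1}.\tag{S16}$$
Insert these bounds into (S14) for the first system, and absorb $Cs\|f\|_\infty$. This proves both claims, but with $\epsilon_{k+1}$ in place of $\epsilon_k$. The two rates coincide unless $k=1$.

*The case $k=1$.* By linearity and the case $\alpha=0$, we may assume $z=0$ and $a=1$. We already know that $f,g,h,\tilde h,b$ are $O(\epsilon_2)$ in the maximum norm.

Fix $s$ and an $s$-bump $\beta$, and put $\gamma=(I+\Delta)^{-1}\beta$. Then $\|\gamma\|_{C^q}\le C_s$. Write $\approx$ for equality up to $C_s\epsilon_1$. We have $\epsilon_2^2\lesssim\epsilon_1$. Since $\mathrm d^*\mathrm d\alpha$ is a 1-form, (S12) gives $t\{\delta^*E\mathrm d\alpha\}_t\lesssim\epsilon_1$ for all $t$. Therefore
$$\langle f,R\,\mathrm d^*\mathrm d\gamma\rangle\approx\langle g,J\mathrm d\gamma\rangle\approx\langle\delta^*g,R\gamma\rangle\approx\langle b-Pb,R\gamma\rangle,$$
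$$\langle f,R\,\mathrm d\mathrm d^*\gamma\rangle\approx\langle h,R\,\mathrm d^*\gamma\rangle\approx\langle\tilde h,J\mathrm d^*\gamma\rangle=\langle Pb,J\gamma\rangle\approx\langle Pb,R\gamma\rangle .$$
Adding these,
$$\langle f,R\beta\rangle\approx\langle f+b,R\gamma\rangle=-\langle E\mathrm d^*\mathrm d\alpha,R\gamma\rangle\approx0.$$
Thus $\{f\}_s\le C_s\epsilon_1$.

Now apply (S13) to $f$. The terms involving $g$ satisfy
$$r\|g\|_\infty+\int_r^s\omega_t\|g\|_{(t)}\,dt\lesssim\big(\eta+r\log(1/r)\big)\epsilon_2\lesssim\epsilon_1$$
and, by the third system and (S15),
$$\int_r^st\{\delta^*g\}_t\,dt\lesssim s\|b\|_\infty+\epsilon_1 .$$
With the first bound in (S16), we get $\|f\|_\infty\le C_s\epsilon_1+Cs\|f\|_\infty$. Absorbing the last term completes the proof. ∎

**Proof of Theorems 2(1) and 3(2).** Fix $s=s_0$. For the first statement take $\alpha=0$. For the second take $z=0$, and use that $(I+\Delta)^{-1}$ is bounded on $C^q$. ∎

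### F.3 Eigenvectors

**Proof of Theorem 2(3).** For $k<m$, let $V^k$ be the spectral subspace of $L_k$ for $[0,\Lambda]$, and put $V^m=\delta V^{m-1}$. The operators $\delta$ and $\delta^*$ preserve this family of spaces, with norm at most $\sqrt\Lambda$ for $\|\cdot\|_2$.

Let $M_*$ be the largest ratio $\|f\|_\infty/\|f\|_2$ on these finite-dimensional spaces. By (S14) with $a=0$, we have $M_*\lesssim s^{-d/2}+s\sqrt\Lambda\,M_*$. Take $s$ to be a small multiple of $(1+\Lambda)^{-1/2}$. ∎

**Proof of Theorem 3(3).** Fix $\Lambda>\lambda_j$ outside the spectrum of $\Delta_k$. Constants may now depend on $\Lambda$. Let $\phi_1,\phi_2,\dots$ be an orthonormal eigenbasis of $\Delta_k$.

*Low eigenvectors are close to smooth forms.* For a unit vector $f\in V^k$, the preceding proof bounds $f$, $\delta f$ and $\delta^*f$ in the maximum norm. By (S9), $\|f-RH_tWf\|_2\lesssim t+\omega_t$. Fix $t$ so small that this norm is at most $1/4$ for small $r$ and $\eta$. The forms $H_tWf$ are bounded in every $C^i$, so their eigenform expansions converge uniformly, at a rate independent of $f$. Hence there is a fixed $l$, with $\lambda_l>\Lambda$, such that every unit vector of $V^k$ lies within $1/2$ of $\operatorname{span}(R\phi_1,\dots,R\phi_l)$.

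*Counting.* Choose small fixed intervals centered at $\lambda_1,\dots,\lambda_l$ that avoid $\Lambda$ and are pairwise equal or disjoint. Let $\Pi_i$ be the corresponding spectral projections of $L_k$. Put $G=(I+L_k)^{-1}$ and $\vartheta_i=(1+\lambda_i)^{-1}$. By Theorem 3(2),
$$\|(G-\vartheta_i)R\phi_i\|_\infty\lesssim\epsilon_k,\qquad\text{and so}\qquad\|(I-\Pi_i)R\phi_i\|_2\lesssim\epsilon_k .$$
By Lemma S3, the vectors $\Pi_iR\phi_i$ have Gram matrix $I+O(\epsilon_k)$. Every unit vector of $V^k$ is within $3/4$ of their span. Those with $\lambda_i<\Lambda$ lie in $V^k$, and the others are orthogonal to $V^k$. So the former are a basis of $V^k$. The eigenvalues of $L_k$ in $[0,\Lambda]$ therefore lie in the chosen intervals, with the correct multiplicities.

*Rates.* A unit eigenvector for $\hat\lambda_j$ now has the form $f=\Pi_jR\phi$, where $\Delta\phi=\lambda_j\phi$ and $\|\phi\|_2=1+O(\epsilon_k)$. The identity $(G-\vartheta_j)f=\Pi_j(G-\vartheta_j)R\phi$ gives $|\hat\lambda_j-\lambda_j|\lesssim\epsilon_k$.

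Put $v=R\phi-f$, so that $\|v\|_2\lesssim\epsilon_k$. By Theorem 2(3), $\Pi_j$ is bounded in the maximum norm. Hence $(G-\vartheta_j)v=(I-\Pi_j)(G-\vartheta_j)R\phi$ is $O(\epsilon_k)$ in that norm. Proposition S12 with $\alpha=0$ and $z=v$ gives
$$\vartheta_j\|v\|_\infty\le\|Gv\|_\infty+C\epsilon_k\le Cs\|v\|_\infty+C_s\epsilon_k .$$
A small fixed $s$ yields $\|v\|_\infty\lesssim\epsilon_k$. Normalizing $\phi$ costs another $O(\epsilon_k)$. Finally, apply the last claim of Proposition S12 with $u=f$ and $\alpha=\phi$, for which $\|z\|_\infty\lesssim\epsilon_k$. ∎

## G Proof of Theorem 4

Let $t=C_2r$, where $C_2$ is a large constant, and write $(\cdot,\cdot)$ for the pointwise inner product. Choose an open set and a smooth vector field $e$ with $|\iota_e\alpha|\ge c$ on that set. Place $n_*\asymp t^{-d}$ disjoint balls $B(x_i,t)\cap M$ in it. With a fixed radial bump function $\chi$, define the $t$-test forms and functions
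$$\gamma_i=t^{-d}\chi\big((\cdot-x_i)/t\big)\,\iota_e\alpha,\qquad\varphi_i=t^{d+1}\rho^m\,(\alpha,\mathrm d\gamma_i).$$
The $\varphi_i$ are bounded, $O(1/t)$-Lipschitz, and disjointly supported. Since $\mathrm d^*\alpha=0$, we have $\int\varphi_i\,d\nu=0$. Since $\varphi_i=\rho^m(\iota_{\nabla\chi}\alpha,\iota_e\alpha)+O(t)$, and $\nabla\chi$ is nearly parallel to $e$ on a fixed fraction of the ball, we have $\int\varphi_i^2\,d\nu\asymp t^d$.

Put $T_i=\langle R\alpha,R(t\,\mathrm d\gamma_i)\rangle$ and $a=a_0\sqrt{\log(1/r)/N}$, where $a_0$ is a small constant. If $\delta^*f=0$, then $T_i=\langle R\alpha-f,R(t\,\mathrm d\gamma_i)\rangle$. On the good event this gives $|T_i|\lesssim\|f-R\alpha\|_\infty$. It therefore suffices to show that $\max_i|T_i|\ge ca$ with probability tending to one.

*Perturbed samples.* Draw the sample from $(1\pm a\varphi_i)\nu$ instead of $\nu$. The density of an $m$-simplex is multiplied by
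$$1\pm(m+1)a\varphi_i(x_0)+O(ar/t+a^2).$$
Freezing coefficients as in Lemma S3, we see that the mean of $T_i$ changes by
$$\pm(m+1)\,a\,t^{-d}\int\varphi_i^2\,d\nu+O(ar/t+a^2+1/n).$$
Fix $C_2$ large and then $a_0$ small. For at least one sign, the perturbed mean has absolute value at least $2ca$. Let $\mathbb P_i$ be the law of the sample for that sign.

Under $\mathbb P_i$ we have $\operatorname{Var}T_i\lesssim1/N$, because pairs of tuples sharing $l\ge1$ sample points contribute $O(N^{-l})$ in total. Chebyshev's inequality gives
$$\mathbb P_i(|T_i|<ca)\lesssim1/\log(1/r).\tag{S17}$$

*Return to the true law.* Let $\Xi_i$ be the likelihood ratio of $\mathbb P_i$ with respect to $\nu^{\otimes n}$. Disjointness of the supports gives $\mathbb E\,\Xi_i\Xi_{i'}=1$ for $i\ne i'$. After decreasing $a_0$ if necessary,
$$\mathbb E\,\Xi_i^2\le\exp(Ca^2nt^d)\le r^{-d/2}.$$
So the average of the $\Xi_i$ has variance at most $r^{-d/2}/n_*\to0$. The mixture of the $\mathbb P_i$ therefore approaches $\nu^{\otimes n}$ in total variation. By (S17), the event $\max_i|T_i|<ca$ has vanishing probability under the mixture, and hence under $\nu^{\otimes n}$. ∎
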